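\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[mathscr]{euscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\sS}{\mathscr{S}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mZero}{\mathbf{0}}
\newcommand{\Ft}{\tilde{\mathbf{F}}}
\newcommand{\Bs}{\mathbf{B}_{d,\sS}}
\newcommand{\Bone}{\mathbf{B}_{d,1,\sS}}
\newcommand{\Btwo}{\mathbf{B}_{d,2,\sS}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\Ncp}{N_{\mathrm{CP}}}
\newcommand{\Nb}{N_b}

\begin{document}

\title{A Short Proof of Compressive Recoverability of OFDM Symbols under Timing Offset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the recovery of OFDM symbols with known active subcarriers from sub-Nyquist measurements that are not aligned with the symbol boundaries. Razavi, Valkama and Cabric stated conditions on the timing offset and the number of measurements under which the resulting block bidiagonal system has full column rank with probability one. We give a short, self-contained proof of their theorem under exactly their hypotheses. First we choose one measurement matrix that turns the two blocks of the system into shifted identities, a pair used earlier by Bresler, Cartwright and Tse. Then we read each symbol as a polynomial, so that injectivity follows from one comparison of degrees. A nonvanishing minor carries the conclusion over to random measurement matrices.
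\end{abstract}

\section{Introduction}
\label{sec:intro}
A cognitive radio that monitors a wideband OFDM transmission can lower its sampling rate when few subcarriers are in use. However, it is usually not synchronized with the transmitter. Each measurement window then contains the end of one symbol and the beginning of the next, and the equations for successive symbols are coupled. Razavi, Valkama and Cabric \cite{rvc} proposed a greedy algorithm for finding the active subcarriers in this setting. Its least-squares step rests on their main theorem \cite[Theorem~2]{rvc}, which says when the coupled system has full column rank for a given set of subcarriers.

The argument in \cite{rvc} computes the spark of two partial Fourier matrices and the dimension of a random intersection of subspaces, and deduces that each of the two blocks of the system has full column rank. It then passes from the blocks to the whole matrix by appending block columns. This last step needs a further argument, as explained in Section~\ref{sec:delay}.

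On the other hand, generic matrices of the same shape have been studied in other areas. Van Dooren and Dopico \cite[Theorem~5.1]{vdd} prove, within the theory of minimal polynomial bases, that the Sylvester matrices of a generic polynomial matrix have full rank. Related ranks are computed in \cite[Appendix~A]{gls} from Kronecker's classification of pencils. The closest work, and the simplest complete treatment of the block matrix that we know, is that of Bresler, Cartwright and Tse on interference alignment \cite[Lemma~2]{bct11}, \cite[Lemma~11]{bct14}. They specialize the blocks to an identity padded with zeros below and an identity padded with zeros above. To find the rank of this example they use a simultaneous induction on three parameters, with a case distinction, a permutation of rows and columns, and block row and column eliminations.

{\bf Our contribution:} We show that this induction can be replaced by the single polynomial identity $p_0=t^{rn}p_n$ in (\ref{eq:key}), and that two left inverses realize the example inside the OFDM model. This proves the theorem of \cite{rvc} in full, with no use of spark, subspace intersections, canonical forms or block elimination. The shifted identity blocks and the strategy of testing one example are taken from \cite{bct11}. Treating a shift as multiplication by a monomial is the familiar $z$-transform. The only other ingredients are two textbook facts, on Vandermonde matrices and on zeros of polynomials, whose proofs are included.

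{\bf Paper organization:} Section~\ref{sec:model} recalls the model. Section~\ref{sec:delay} states the recovery conditions and explains the idea behind them, and Section~\ref{sec:conclusion} concludes. The Appendix proves the main theorem.

{\bf Notations and Mathematical Preliminaries:} Bold capitals are matrices and bold lowercase letters are vectors. We write $\mI_K$ for the $K\times K$ identity, $\mZero$ for a zero block, and $(\cdot)^H$ for the conjugate transpose. A subscript $\sS$ keeps the columns of a matrix, or the entries of a vector, indexed by $\sS$. Ranks are taken over $\mathbb{C}$. A real or complex random variable is called \emph{continuous} if it takes each single value with probability zero; this includes every variable with a density.

\section{System Model}
\label{sec:model}
We use the model of \cite{rvc}. An OFDM symbol has $N_o$ subcarriers and a cyclic prefix of length $\Ncp$, and so consists of $N=N_o+\Ncp$ samples. The active subcarriers form a fixed set $\sS$ of size $K\ge1$. The modulation matrix is $\Ft=[\mF_0,\mF]^H$, where $\mF$ is the unitary DFT matrix of order $N_o$ and $\mF_0$ holds its last $\Ncp$ columns. Entrywise,
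\begin{equation}
[\Ft]_{q,k}=\frac{\lambda_k^{\,q-1-\Ncp}}{\sqrt{N_o}},
\qquad \lambda_k=e^{j2\pi(k-1)/N_o},
\label{eq:F}
\end{equation}
for $1\le q\le N$ and $1\le k\le N_o$.

The receiver applies an $M\times N$ matrix $\mA$ to each of $\Nb\ge1$ consecutive windows of $N$ samples. With timing offset $d\in\{0,\ldots,N-1\}$, window $n$ holds the last $d$ samples of symbol $n-1$, followed by the first $N-d$ samples of symbol $n$. Accordingly, partition
\[
\mA=[\mA_{d,1},\ \mA_{d,2}],\qquad
\Ft_\sS=\begin{bmatrix}\Ft_{d,1,\sS}\\ \Ft_{d,2,\sS}\end{bmatrix},
\]
where $\mA_{d,1}$ has $d$ columns and $\Ft_{d,2,\sS}$ has $d$ rows, and define the $M\times K$ blocks
\begin{equation}
\Bone=\mA_{d,1}\Ft_{d,2,\sS},\qquad
\Btwo=\mA_{d,2}\Ft_{d,1,\sS}.
\label{eq:blocks}
\end{equation}
If $\vs_\sS[n]\in\mathbb{C}^K$ is the data of symbol $n$ and $\vw[n]$ is noise, then for $n=1,\ldots,\Nb$ the receiver observes
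\[
\vz[n]=\Bone\,\vs_\sS[n-1]+\Btwo\,\vs_\sS[n]+\mA\vw[n].
\]
Let $\vs_\sS$ stack $\vs_\sS[0],\ldots,\vs_\sS[\Nb]$. The coefficient matrix of $\vs_\sS$ in these equations is the $M\Nb\times K(\Nb+1)$ matrix
\begin{equation}
\Bs=\begin{bmatrix}
\Bone&\Btwo&&\\
&\ddots&\ddots&\\
&&\Bone&\Btwo
\end{bmatrix}.
\label{eq:B}
\end{equation}

\section{Effects of Timing Offset}
\label{sec:delay}
In the oracle-assisted case, where $\sS$ and $d$ are known, noiseless measurements determine every $\vs_\sS$ exactly when $\Bs$ has full column rank. The next two statements are Theorems~1 and~2 of \cite{rvc}, with the count of equations added to the first.

\begin{thm}
\label{thm:nec}
If $\Bs$ has full column rank, then $K\le d\le N-K$ and $M\ge(\Nb+1)K/\Nb$.
\end{thm}
\begin{proof}
The first and last block columns of (\ref{eq:B}) must have rank $K$, and by (\ref{eq:blocks}) their ranks are at most $d$ and $N-d$. Also, $\Bs$ needs at least as many rows as columns.
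\end{proof}

\begin{thm}
\label{thm:main}
Let $K\le d\le N-K$ and $M\ge(\Nb+1)K/\Nb$, and let $\mA$ have independent continuous random entries. Then, with probability one, $\Bs$ has full column rank.
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

The difficulty in Theorem~\ref{thm:main} lies in the relative position of the two blocks. Their ranks alone do not settle it: if $\Bone=\Btwo$, then $\vs_\sS[n]=(-1)^n\mathbf{v}$ gives a null vector of $\Bs$ for every $\mathbf{v}$, even when both blocks have rank $K$. When block columns are appended one at a time, as in \cite{rvc}, each of the first $\Nb$ reaches a new block row and so adds $K$ to the rank. The last one reaches no new block row, and this is where the bound on $M$ has to be used.

The intuition for our proof is as follows. Each window has $r=M-K$ spare measurements, and the bound on $M$ says that $r\Nb\ge K$. For a suitable $\mA$, each symbol in a null vector is the next symbol shifted down by $r$ places. Every window therefore forces $r$ more leading entries of $\vs_\sS[0]$ to vanish, and $\Nb$ windows exhaust all $K$ of them.

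\section{Conclusion}
\label{sec:conclusion}
We gave a short proof of the recovery theorem of \cite{rvc} over its whole range of parameters. For one choice of measurements, the coupling between neighboring symbols is multiplication by $t^{M-K}$. The threshold $M\ge(\Nb+1)K/\Nb$ is then exactly the condition that no nonzero polynomial of degree less than $K$ is divisible by $t^{(M-K)\Nb}$.

\section*{Appendix: Proof of Theorem \ref{thm:main}}
We first record the two textbook facts.

\begin{lem}
\label{lem:vand}
Any $K$ consecutive rows of $\Ft_\sS$ form an invertible matrix.
\end{lem}
\begin{proof}
By (\ref{eq:F}), up to nonzero column factors they form the Vandermonde matrix of the distinct nodes $\lambda_k$, $k\in\sS$.
\end{proof}

\begin{lem}
\label{lem:poly}
If $f\in\mathbb{C}[x_1,\ldots,x_m]$ is nonzero and $X_1,\ldots,X_m$ are independent continuous random variables, real or complex, then $f(X_1,\ldots,X_m)\ne0$ almost surely.
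\end{lem}
\begin{proof}
The case $m=0$ is trivial. For $m\ge1$, view $f$ as a polynomial in $x_m$. By induction its leading coefficient is almost surely nonzero at $X_1,\ldots,X_{m-1}$. Given such values, it has finitely many roots, which $X_m$ almost surely avoids.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The minors of $\Bs$ of order $K(\Nb+1)$ are polynomials in the entries of $\mA$. If one complex matrix $\mA$ makes $\Bs$ injective, then one of these polynomials is nonzero, and Lemma~\ref{lem:poly} gives the theorem. We exhibit such a matrix.

Put $r=M-K$, so that $r\Nb\ge K$. Since $N-d\ge K$ and $d\ge K$, Lemma~\ref{lem:vand} shows that $\Ft_{d,1,\sS}$ and $\Ft_{d,2,\sS}$ have left inverses $\mL_1$ and $\mL_2$. With zero blocks of $r$ rows, take
\[
\mA_{d,1}=\begin{bmatrix}\mL_2\\ \mZero\end{bmatrix},\qquad
\mA_{d,2}=-\begin{bmatrix}\mZero\\ \mL_1\end{bmatrix},
\]
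so that
\begin{equation}
\Bone=\begin{bmatrix}\mI_K\\ \mZero\end{bmatrix},\qquad
\Btwo=-\begin{bmatrix}\mZero\\ \mI_K\end{bmatrix}.
\label{eq:shift}
\end{equation}

Suppose $\Bs\vs_\sS=\mZero$. Let $p_n(t)$ be the polynomial of degree less than $K$ whose coefficients, constant term first, are the entries of $\vs_\sS[n]$. By (\ref{eq:shift}), block row $n$ says that $p_{n-1}=t^rp_n$. Hence
\begin{equation}
p_0=t^{rn}p_n,\qquad n=0,\ldots,\Nb.
\label{eq:key}
\end{equation}
Thus $t^{r\Nb}$ divides $p_0$, whose degree is less than $K\le r\Nb$. So $p_0=0$, and by (\ref{eq:key}) every $p_n$ is zero. Therefore $\vs_\sS=\mZero$.
\end{proof}

\end{document}
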